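\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\begin{document}

\title{Linear Sweeps Are the Optimal Scanning Algorithms
against a Short Burst with Unknown Frequency Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multi-step scanning game on a cyclic frequency band of size one.
In each of $n$ slots a Scanner inspects a window of width $x$, placed anywhere.
An Invader occupies a window of width $y$, which advances in every slot by a
fixed secret step of arbitrary size. Put $w=x+y$. We prove that there is an
absolute constant $A_0>0$ such that, whenever $nw\le A_0$, the maxmin detection
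probability is exactly
\[
nw-w^2\sum_{d<n}(n-d)\frac{\varphi(d)}{d},
\]
where $\varphi$ is Euler's function. For large $n$ the loss caused by the drift
is thus asymptotic to $3(nw)^2/\pi^2$. In this range a linear sweep with random
start and random step is optimal, and every optimal algorithm is a mixture of
linear sweeps. The same algorithm serves for all widths, start times and
durations in the range. Our constant $A_0$ is very small and we do not compute
it, but the order of the range is right: for narrow windows, sweeps cease to be
optimal when $nw$ is large. It also follows that, for narrow windows, drift
increases both the time needed for sure detection and the mean detection time
by at least a constant factor greater than one. The proof combines a sieve
inequality of Rogers with linearity testing.
\end{abstract}

\section{Introduction}

A receiver that polices a wide band can listen to only a small part of it at a
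time, so it needs a rule for where to listen next. Garnaev and Trappe \cite{GT},
extending \cite{GTK}, described this choice as a game between a Scanner and an
Invader. They showed that for a single scan the maxmin algorithm picks a window
at random from a tiling of the band. They then replaced the detection
probability by the linear function $x+y$ of the two widths, and studied what
happens when the Invader's characteristics are uncertain. Multi-step algorithms
and a non-linearized detection probability were left for future work.

If the Invader stays in place and its width is known, the multi-step problem is
easy. The Scanner visits the tiles one after another, and on a cyclic band $n$
scans succeed with probability $\min\{1,n(x+y)\}$. However, a multi-step game has
an uncertain characteristic that a single scan cannot reveal, namely the way the
Invader's frequency moves. The simplest motion is a fixed step per slot, as in a
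chirp that wraps around the band or in a linear hopping pattern. Scans that tile
the band for one value of the step overlap for other values. How much overlap
is unavoidable, and which algorithm has the least?

Schedules against attackers who stay at one target were designed in \cite{KST},
and spectrum monitoring was treated as a learning problem in \cite{SW}. The
interception of periodic emitters has been analysed by Diophantine approximation
\cite{CPM,CP}. The performance of a linear sweep with a random step is governed
by the gaps of a random rotation, whose limiting law is known \cite{Mar,SV}, and
the underlying Farey geometry also appears in the enumeration of Sturmian words
\cite{BP}. Sequences that come close to every linear pattern are the basis of
Peres's construction of dense forests \cite{Bis,ASW}. We know of no earlier
result that identifies the best of \emph{all} schedules against a linear pattern.

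The closest tool is a theorem of Rogers \cite{HR}: a union of residue classes
with given moduli is smallest when all the classes contain zero. An extension to
real residue systems is given in \cite{HeR}. Rogers' theorem applies to our game
when $x+y$ is smaller than $1/\mathrm{lcm}(1,\dots,n)$, which is exponentially
small in $n$. For widths of order $1/n$, windows also overlap by near
coincidence. The same difficulty is met in Diophantine approximation with a
moving target, where the pairwise overlap estimates of \cite{MR} lose a power of
$\log n$.

This paper solves the game exactly when $n(x+y)$ is below a small absolute
constant. The value is a quadratic polynomial in $x+y$, and the Scanner's optimal
strategies use only linear sweeps. The proof bounds the effect of near
coincidences by dependent random choice \cite{FS} and the linearity test of Blum,
Luby and Rubinfeld \cite{BLR}. It then strengthens Rogers' inequality by a term
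that measures how far a schedule is from being linear.

The rest of the paper is arranged as follows. Section~\ref{sec:form} defines the
game. Section~\ref{sec:eq} gives the equilibrium strategies and their
consequences. Section~\ref{sec:num} contains numerical illustrations and
Section~\ref{sec:disc} a discussion. All proofs are in the Appendix.

\section{Formulation of the scanning problem}\label{sec:form}

The protected band is the circle $\T=\mathbb{R}/\Z$, so a window that leaves at
one end re-enters at the other. We write $\|\cdot\|$ for the distance to the
nearest integer. The Scanner's width is $x$, the Invader's width is $y$, and
$w=x+y\in(0,1)$. The Invader transmits a burst in the slots $t=1,\dots,n$.

A pure strategy of the Scanner is a \emph{schedule} $f=(f_1,\dots,f_n)\in\T^n$,
where $f_t$ is the centre of the window scanned in slot $t$. The Scanner observes
nothing until the Invader is detected, so adaptive algorithms are included. A
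pure strategy of the Invader is a pair $(\alpha,\beta)\in\T^2$, and its window in
slot $t$ has centre $\alpha+\beta t$. As in \cite{GT}, detection occurs when the
two windows meet. In slot $t$ this means that $(\alpha,\beta)$ lies in the strip
\[
S_t=\{(\alpha,\beta)\in\T^2:\ \|\alpha+\beta t-f_t\|\le w/2\}.
\]
The Scanner maximizes the probability of at least one detection, and the Invader
minimizes it. Both may use mixed strategies.

A \emph{sweep} is a schedule of the form $f_t=\alpha_0+\beta_0t$. The
\emph{random sweep} chooses $(\alpha_0,\beta_0)$ uniformly from $\T^2$. Let $v(f)$
be the area of $S_1\cup\dots\cup S_n$. It is continuous in $f$, and it does not
change when a sweep is added to $f$. A uniform choice of $(\alpha,\beta)$ holds the
Scanner to $\max_f v(f)$. Conversely, $f$ plus the random sweep detects every
$(\alpha,\beta)$ with probability $v(f)$. So the value of the game is
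\begin{equation}\label{eq:value}
P_n(w)=\max_{f\in\T^n}v(f).
\end{equation}
The uniform strategy is optimal for the Invader, and every optimal strategy of
the Scanner is concentrated on the maximizers in (\ref{eq:value}).

\section{Equilibrium strategies}\label{sec:eq}

Let $\varphi$ be Euler's function, and put
\[
\Phi(m)=\sum_{d=1}^m\frac{\varphi(d)}d,\qquad
\kappa_n=\sum_{m=1}^{n-1}\Phi(m)=\sum_{d=1}^{n-1}(n-d)\frac{\varphi(d)}d .
\]
It is classical that $\Phi(m)\sim 6m/\pi^2$. Hence $\kappa_n\sim 3n^2/\pi^2$.

\subsection{What a sweep guarantees}

The first theorem evaluates sweeps and shows that they are locally optimal for
all $nw<1$. Part (a) is a standard computation with Farey fractions.

\begin{Theorem}\label{th:sweep}
(a) If $nw\le1$, then every sweep $f$ has $v(f)=nw-\kappa_nw^2$.

(b) Let $n(w+4\xi)\le1$. If $f$ is not a sweep, but stays within distance $\xi$ of
some sweep in every slot, then $v(f)<nw-\kappa_nw^2$.
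\end{Theorem}

\subsection{Equilibrium strategies: short bursts}

Our main result compares sweeps with all schedules.

\begin{Theorem}\label{th:main}
There is an absolute constant $A_0\in(0,1/2)$ such that, for all $n\ge1$ and
$w>0$ with $nw\le A_0$,
\[
P_n(w)=nw-\kappa_nw^2,
\]
and the maximum in (\ref{eq:value}) is attained only by sweeps. Thus the random
sweep and the uniform choice of $(\alpha,\beta)$ form a saddle point, and every
optimal strategy of the Scanner is a mixture of sweeps.
\end{Theorem}

For every schedule, each strip has area $w$ and any two strips share area $w^2$.
These facts alone do not force a loss of order $n^2w^2$. They also hold for
$p\ge n$ discrete channels, with $p$ prime, $w=1/p$ and $\alpha,\beta\in\Z/p\Z$.
There a sweep succeeds with probability $nw-(n-1)w^2$, because all its overlaps
fall on a single point. Theorem~\ref{th:main} says exactly how far the overlaps
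can be concentrated when the step is a real number.

\subsection{Equilibrium strategies: unknown width and timing}

Now let the Invader have a private \emph{type}, consisting of its width $y$, its
first slot and its duration $n$. The Scanner chooses a schedule for all slots
without knowing the type.

\begin{Theorem}\label{th:types}
Against every type with $n(x+y)\le A_0$, the random sweep guarantees the
probability $P_n(x+y)$, which is the most that a Scanner knowing the type could
guarantee. Hence it is a maxmin algorithm for every prior on such types.
\end{Theorem}

\subsection{Long bursts}

Against a static Invader, sure detection takes $\lceil1/w\rceil$ slots and the
optimal mean detection time is $1/(2w)+O(1)$. The next theorem shows that neither
figure can be kept under drift. It also shows that Theorem~\ref{th:main} needs an
upper bound on $nw$.

\begin{Theorem}\label{th:long}
There are absolute constants $c>0$ and $A_1$ such that the following hold for
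$w\le A_0/2$.

(a) If $nw\ge A_0$, then $P_n(w)\le(1-c)nw$. A schedule that detects every
$(\alpha,\beta)$ has at least $(1+c)/w$ slots. If the Invader keeps transmitting
with uniform $(\alpha,\beta)$, every algorithm has mean detection time at least
$(1+c)/(2w)$.

(b) If $nw\ge A_1$, then no sweep attains the maximum in (\ref{eq:value}).
\end{Theorem}

\section{Numerical illustrations}\label{sec:num}

Independent uniform scans succeed with probability
$1-(1-w)^n=nw-\binom n2w^2+\cdots$. For $n=2,\dots,6$ the coefficient $\binom n2$
equals $1,3,6,10,15$, while $\kappa_n$ equals $1,\ 5/2,\ 14/3,\ 22/3,\ 54/5$. The
ratio $\kappa_n/\binom n2$ tends to $6/\pi^2\approx0.61$. So for large $n$ and small
$nw$ the best algorithm avoids about $39\%$ of the loss of independent scanning,
and the rest cannot be avoided.

The table gives the limits as $n\to\infty$ with $nw=A$. These values of $A$ lie
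outside the range in which we prove global optimality. The middle row is what
the random sweep guarantees by Theorem~\ref{th:sweep}.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
 & formula & $A=0.25$ & $A=0.5$ & $A=1$\\\hline
Static Invader, tiling & $A$ & 0.250 & 0.500 & 1.000\\
Drifting Invader, random sweep & $A-3A^2/\pi^2$ & 0.231 & 0.424 & 0.696\\
Drifting Invader, independent scans & $1-e^{-A}$ & 0.221 & 0.393 & 0.632\\\hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

For short bursts with unknown drift, the Scanner gains nothing from complicated
schedules. Two random numbers, a start and a step, are enough, and they can be
drawn without knowing the Invader's width or timing. The resulting detection
probability is exact and needs no linearization. For $n\ge2$ it is strictly
concave in $x$. If it is used in the width-selection game of \cite{GT}, with all
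widths in the range of Theorem~\ref{th:main}, then the Scanner's best response is
unique and continuous in the fine, whereas in the linearized model it jumps.

The main limitation is the size of $A_0$. The proof is effective, but the constant
it gives is far too small for numerical use. Theorem~\ref{th:sweep}(b) suggests
that sweeps are optimal for all $nw\le1$, and we have not proved this. We also do
not know whether $O(1/w)$ slots can suffice for sure detection.

\section{Appendix}

We write $|\cdot|$ for cardinality, length or area. Implied constants are
absolute. For a set $I$ of slots and $s\notin I$, put
\[
v_I(f)=\Bigl|\bigcup_{t\in I}S_t\Bigr|,\qquad
\omega_s(I)=\Bigl|S_s\cap\bigcup_{t\in I}S_t\Bigr| .
\]
Then
\begin{equation}\label{eq:add}
v_{I\cup\{s\}}(f)=v_I(f)+w-\omega_s(I).
\end{equation}
On $S_s$ we use the coordinates $\beta$ and $u=\alpha+\beta s-f_s\in[-w/2,w/2]$.
This gives
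\begin{equation}\label{eq:omega}
\omega_s(I)=\int_{-w/2}^{w/2}\Bigl|\bigcup_{s+d\in I}T_d(u)\Bigr|\,du,\qquad
T_d(u)=\{\beta:\ \|u+\beta d-(f_{s+d}-f_s)\|\le w/2\}.
\end{equation}
The set $T_d(u)$ consists of $|d|$ equally spaced arcs, each of length $w/|d|$. In
particular, two strips share area $w^2$.

\subsection{Proof of Theorem~\ref{th:sweep}}

\begin{Lemma}\label{lem:local}
Let $\xi\ge0$ and $n(w+4\xi)\le1$, and let $I\subseteq\{1,\dots,n\}$.

(a) If $\|f_t\|\le\xi$ for $t\in I$, then $v_I(f)\le v_I(0)$. The inequality is
strict if $I=\{1,\dots,n\}$ and $f$ is not a sweep.

(b) If $f=0$ and $I=\{s-m',\dots,s+m\}\setminus\{s\}$ with $0\le m'\le m$, then
$\omega_s(I)\le w^2(\Phi(m)+\Phi(m')/2)$, with equality for $m'=0$.
\end{Lemma}

\emph{Proof.} (a) Regard $f_t$, $t\in I$, as a real number in $[-\xi,\xi]$. Fix
$s\in I$ and $u$, and consider those $d>0$ with $s+d\in I$. The arcs of $T_d(u)$ are
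\[
\frac jd+\frac{f_{s+d}-f_s-u+[-w/2,w/2]}{d}.
\]
We say that this arc belongs to the point $j/d$. It reaches at most
$(w/2-u+2\xi)/d$ to the right of that point and at most $(w/2+u+2\xi)/d$ to the left.
Distinct points $j/d$ and $j'/d'$ are at distance at least
$1/(dd')>(w+4\xi)/\min\{d,d'\}$, so their arcs are disjoint.

For each point $\theta\in\T$ that occurs, let $d(\theta)$ be the least $d$ having an
arc at $\theta$. The union of all arcs has length at least $\sum_\theta w/d(\theta)$.
For $f=0$ the arcs at each point are nested, so equality holds. Adding the slots of
$I$ in decreasing order and using (\ref{eq:add}) gives $v_I(f)\le v_I(0)$.

Let $I=\{1,\dots,n\}$ and suppose that $f$ is not a sweep. Then
$\Delta=f_s-2f_{s+1}+f_{s+2}\ne0$ for some $s$. At $\theta=0$ the arc with $d=2$ lies
inside the arc with $d=1$ only if $|\Delta+u|\le w/2$. This fails on a set of $u$ of
positive length, so the inequality is strict.

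(b) For $f=0$, every arc lies in an arc that belongs to a reduced fraction and has
the same sign of $d$. At a reduced fraction $j/d$ with $m'<d\le m$ there is one such
arc, of length $w/d$. For $d\le m'$ there are two, and their union has length
$(w+2|u|)/d$, whose mean over $u$ is $3w/(2d)$. Summing gives the bound. For $m'=0$
these arcs are disjoint, as shown in (a). \cqfd

By (\ref{eq:add}) and part (b), $v(0)=nw-w^2\sum_{m<n}\Phi(m)$. Since $v$ is
invariant under adding a sweep, this and part (a) prove Theorem~\ref{th:sweep}.
\cqfd

\subsection{Proof of Theorem~\ref{th:main}}

Lemma~\ref{lem:near} controls near coincidences, and Lemma~\ref{lem:rogers}
controls exact ones. Together they give a lower bound for overlaps
(Lemma~\ref{lem:overlap}). It implies that a good schedule is close to a sweep in
most slots (Lemma~\ref{lem:stable}). We then show that the remaining slots can only
do harm.

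\subsubsection{Near coincidences}

\begin{Lemma}\label{lem:near}
Let $N$ be a positive integer, let $\eta>0$, and suppose that
$Z=\min\{N,1/\eta\}\ge2$. Let $\gamma_a$ $(N<a\le2N)$ and $\gamma'_b$ $(1\le b\le2N)$ be
arbitrary real numbers. Call a pair $(a,j)$ with $j\in\Z/a\Z$ crowded if
\begin{equation}\label{eq:crowd}
|b(j+\gamma_a)-a(i+\gamma'_b)|\le\eta
\end{equation}
for some integer $i$ and some $b\in[1,2N]$ coprime to $a$. Then there are
$O(N^2/\log^2Z)$ crowded pairs.
\end{Lemma}

\emph{Proof.} There are at most $2N^2$ pairs, so we may assume that $Z$ is large.
Put
\[
\delta=(\log Z)^{-2},\qquad Q=\lceil16/\delta\rceil,\qquad H=9Q^2,\qquad
\rho=\delta^{20},\qquad S=2/\rho .
\]
Both $N$ and $1/\eta$ exceed any fixed power of $1/\delta$. Suppose that more than
$\delta N^2$ pairs are crowded.

Choose one witness $b$ for each crowded pair. The integer $k(a,b)=ai-bj$ satisfies
\begin{equation}\label{eq:k}
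|b\gamma_a-a\gamma'_b-k(a,b)|\le\eta,
\end{equation}
so it is determined by $a$ and $b$. Also $j\equiv-k(a,b)/b\pmod a$. Thus the
witnesses chosen for a given $a$ are distinct. They form a set $B_a$, and
\begin{equation}\label{eq:inj}
b\mapsto k(a,b)/b \bmod a\quad\mbox{is injective on }B_a .
\end{equation}
Since $|B_a|\le2N$, at least $\delta N/4$ values of $a$ have $|B_a|\ge\delta N/2$. We
shall contradict (\ref{eq:inj}) for one of them.

\emph{Step 1: popular relations.} A \emph{relation} is a pair of integer vectors
$(c_1,\dots,c_6)\in[-H,H]^6\setminus\{0\}$ and $(b_1,\dots,b_6)\in[1,2N]^6$ with
$\sum c_ib_i=0$. There are $O(H^6N^5)=O(\delta^{-12}N^5)$ relations. We say that $a$
\emph{supports} a relation if all $b_i$ lie in $B_a$. A relation is \emph{popular} if
at least $\rho N$ values of $a$ support it. Let $a'$ be the largest divisor of $a$
with no prime factor at most $S$. We claim that
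\begin{equation}\label{eq:rel}
K(a):=\sum_ic_ik(a,b_i)\equiv0\pmod{a'}
\end{equation}
whenever $a$ supports a popular relation.

Put $\theta=\sum c_i\gamma'_{b_i}$. By (\ref{eq:k}), $|K(a)+a\theta|\le6H\eta$ for every
supporting $a$. So the origin and the lattice points $(a,K(a))$ lie in a
parallelogram of area $24H\eta N$. If these points were not collinear, a
triangulation would give at least $\rho N-1$ triangles, each of area at least $1/2$.
That is impossible for large $Z$. Hence all the ratios $K(a)/a$ equal one reduced
fraction, with denominator $q$ say. Then $q$ divides at least $\rho N$ positive
integers up to $2N$, so $q\le S$. Since $a/q$ divides $K(a)$, the claim follows.

\emph{Step 2: choice of $a$.} Put $\sigma=1/\log S$. The number of $a\le2N$ with
$a/a'>\sqrt N$ is at most
\[
2N\sum_e\frac1e\le2N^{1-\sigma/2}\prod_{p\le S}(1-p^{\sigma-1})^{-1}
\le N^{1-\sigma/2}(\log S)^{O(1)}\le\delta N/8 .
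\]
Here $e$ runs over the integers above $\sqrt N$ whose prime factors are all at most
$S$. We used Mertens' estimate, $N\ge Z$ and $\log S=O(\log\log Z)$.

So at least $\delta N/8$ values of $a$ have both $|B_a|\ge\delta N/2$ and
$a/a'\le\sqrt N$. The number of pairs consisting of an unpopular relation and an $a$
supporting it is $O(\rho\delta^{-12}N^6)=O(\delta^8N^6)$. We can therefore fix such an
$a$ that supports only $O(\delta^7N^5)$ unpopular relations. Write $B=B_a$ and
$F(b)=k(a,b)\bmod a'$. Call a relation \emph{violated} if all $b_i\in B$ and
$\sum c_iF(b_i)\ne0$. By (\ref{eq:rel}), there are $O(\delta^7N^5)$ violated relations.

\emph{Step 3: a function on an interval.} Put $X=\lfloor N/Q\rfloor$ and
$Y=\lfloor X/4\rfloor$. Both are of order $\delta N$. For $1\le h\le X$, let $R(h)$ be the
set of triples $(c,b,b')$ with $1\le c<Q$, $b,b'\in B$ and $b-b'=ch$. The $Q$ translates
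$B+ih$, $1\le i\le Q$, lie in $[1,3N]$, and $Q|B|\ge8N$. By Cauchy--Schwarz,
\[
Q|B|+2Q|R(h)|\ge\sum_{i,i'}|(B+ih)\cap(B+i'h)|\ge\frac{(Q|B|)^2}{3N}\ge2Q|B| .
\]
Thus $|R(h)|\ge\delta N/4$. For each $h$, independently, choose a uniform element of
$R(h)$ and put $D(h)=(F(b)-F(b'))/c\in\Z/a'\Z$. The division is allowed because
$c<S$. Consider two tests.
\begin{itemize}
\item[(T1)] For $h,h'\ge1$ with $h+h'\le X$, test whether $D(h)+D(h')=D(h+h')$.
\item[(T2)] For $b\in B$ with $b>2Y$, and $Y<h\le2Y$, write $b=mh+h'$ with $0\le h'<h$.
Here $1\le m\le9Q$. If $h'\ne0$, test whether $F(b)=mD(h)+D(h')$.
\end{itemize}
Let $(c,b_1,b_2)$, $(c',b_3,b_4)$ and, in (T1), $(c'',b_5,b_6)$ be the triples chosen for
$h$, $h'$ and $h+h'$. If (T1) fails, then the relation
\[
c'c''(b_1-b_2)+cc''(b_3-b_4)-cc'(b_5-b_6)=0
\]
is violated. If (T2) fails, then for every $b_5\in B$ the relation
\[
cc'b-mc'(b_1-b_2)-c(b_3-b_4)+0\cdot b_5=0
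\]
is violated. In each case the relation determines the instance of the test and the
chosen triples. So the expected number of failures with $h\ne h'$ is
$O(\delta^7N^5/(\delta N)^3)=O(\delta^4N^2)$. There are at most $X$ instances with $h=h'$.
Fix a choice of $D$ with $O(\delta^4N^2)=O(\delta^2Y^2)$ failures in all.

\emph{Step 4: linearity.} This is the majority argument of \cite{BLR}. Let
$1\le h\le2Y$ and $z,z'\in[1,Y]$. If (T1) holds at $(z+h,z')$ and at $(z,z'+h)$, then
$D(z+h)-D(z)=D(z'+h)-D(z')$. Choosing the best $z'$, we get a value $\Lambda(h)$ such
that $D(z+h)-D(z)=\Lambda(h)$ for all but $O(\delta^2Y)$ of the $z\in[1,Y]$. For $h<2Y$,
apply the identity
\[
D(z+1+h)-D(z)=[D(z+1+h)-D(z+1)]+[D(z+1)-D(z)]
\]
at a $z<Y$ that avoids the three exceptional sets. It gives
$\Lambda(h+1)=\Lambda(h)+\Lambda(1)$, so $\Lambda(h)=\lambda h$ with $\lambda=\Lambda(1)$. If
$D(h)\ne\lambda h$, then (T1) fails at $(z,h)$ for at least $Y/2$ values of $z$. Hence
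$D(h)=\lambda h$ on $[1,2Y]$, apart from $O(\delta^2Y)$ exceptions.

Since $2Y\le|B|/2$, there are at least $|B|Y/2$ pairs $(b,h)$ as in (T2). For fixed $b$,
each value of $h'$ comes from at most $9Q$ values of $h$. So only $O(\delta|B|Y)$ pairs
fail (T2), or have $h'=0$, or have $h$ or $h'$ exceptional. Every other pair gives
$F(b)=\lambda b$. This equation therefore holds for at least $|B|/4\ge\delta N/8$
elements of $B$. By (\ref{eq:inj}) it holds for at most $a/a'\le\sqrt N$ elements, a
contradiction. \cqfd

\subsubsection{Rogers' inequality with a surplus}

The case $\cF=\emptyset$ of the next lemma follows from Rogers' theorem \cite{HR}, and
compression is a standard way to prove that theorem.

\begin{Lemma}\label{lem:rogers}
Let $\cE$ be a set of divisors of $L$, none exceeding $M$. Suppose that
$U\subseteq\Z/L\Z$ contains, for each $e\in\cE$, a coset $C_e$ of the subgroup of order
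$e$. Let $\cF\subseteq\cE$ consist of numbers $e>M/3$ with $2e\in\cE$ and
$C_e\cap C_{2e}=\emptyset$. Then
\[
|U|\ge\sum_{e\in\cE}\varphi(e)+\frac12\sum_{e\in\cF}\varphi(e).
\]
\end{Lemma}

\emph{Proof.} Write $e_p$ for the largest power of the prime $p$ dividing $e$. By the
Chinese remainder theorem, identify $\Z/L\Z$ as a set with
$\prod_{p\mid L}\{1,\dots,L_p\}$. Then $C_e$ is a product set whose sides have sizes
$e_p$. To \emph{compress} a set in coordinate $p$, replace its intersection with each
line in that direction by the initial segment of the same size. This preserves
cardinality and inclusion. On a product set it only replaces side $p$ by an initial
segment. Compress $U$ in each coordinate in turn, and call the result $U^*$.

For $e\mid L$, let the \emph{cell} of $e$ be the set of integer points in
$\prod_p(e_p/p,e_p]$. The cells are disjoint, and the cell of $e$ has $\varphi(e)$
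points. The set $U^*$ contains the cell of every $e\in\cE$.

Let $e\in\cF$. In each coordinate, the side of $C_e$ is either contained in the side of
$C_{2e}$ or disjoint from it. Let $p$ be the last coordinate, in the order of
compression, in which they are disjoint. Just before $p$ is compressed, the images of
$C_e$ and $C_{2e}$ have nested sides in all other coordinates. So the current set
contains a product set with sides of sizes $e_q$ for $q\ne p$, and $e_p+(2e)_p$ in
coordinate $p$. The last size is $2e_p$ for odd $p$, and $3e_2$ for $p=2$.

Put $k=p$ for odd $p$, and $k=4$ for $p=2$. Then $ke\mid L$, and $U^*$ contains the set
$X_e$ of those points of the cell of $ke$ whose coordinate $p$ is at most $e_p+(2e)_p$.
This set is a fraction $1/\varphi(k)$ of the cell, and
$|X_e|=e_p\varphi(e/e_p)\ge\varphi(e)$. Since $ke>M$, this cell has not been counted yet.

Consider all the sets $X_e$ that lie in one cell. They have different values of $k$, so
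they restrict different coordinates and are independent events in the cell. Since
$M/3<e\le M/2$, these values of $k$ lie in $[k_0,3k_0/2)$, where $k_0$ is the least of
them. The sum $\Sigma$ of the fractions $1/\varphi(k)$ is at most $1$ for $k_0=3$, at most
$3/4$ for $k_0=4$, and at most $(k_0/4+1)/(k_0-1)<1$ for $k_0\ge5$. So the union of these
sets is a fraction at least $\Sigma-\Sigma^2/2\ge\Sigma/2$ of the cell. Summing over the
cells proves the lemma. \cqfd

\subsubsection{A lower bound for overlaps}

For $d\ge1$, call $(s,d)$ \emph{bent} if $\|f_s-2f_{s+d}+f_{s+2d}\|>2w$. In that case
$S_s\cap S_{s+d}\cap S_{s+2d}=\emptyset$, that is, $T_d(u)\cap T_{2d}(u)=\emptyset$ for all
$u\in[-w/2,w/2]$.

\begin{Lemma}\label{lem:overlap}
For every $\varepsilon\in(0,1)$ there is $A(\varepsilon)>0$ with the following property. Let
$m\ge1$, $0\le m'\le m$, $mw\le A(\varepsilon)$ and $I=\{s-m',\dots,s+m\}\setminus\{s\}$. Then
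every schedule satisfies
\begin{equation}\label{eq:overlap}
\frac{\omega_s(I)}{w^2}\ge\Phi(m)+\frac{\Phi(m')}2
+\frac1{16}\sum_{\substack{m/3<d\le m/2\\(s,d)\ \mathrm{bent}}}\frac{\varphi(d)}d-\varepsilon m .
\end{equation}
If $m\le1/\varepsilon$, the term $\varepsilon m$ can be omitted. The same holds with time
reversed.
\end{Lemma}

\emph{Proof.} Let $p_0\ge\max\{4,1/\varepsilon\}$ be a parameter, and assume $mw\le1/4$. For
$s+d\in I$ write $|d|=re$, where all prime factors of $e$ are at most $p_0$ and all those
of $r$ exceed $p_0$. Call $r$ the \emph{class} of $d$.

\emph{Different classes.} Fix $u$, and write the centres of the arcs of $T_d=T_d(u)$ as
$(j+\gamma_d)/|d|$. Delete from each $T_d$ every arc that meets some $T_{d'}$ of another
class with $|d'|<|d|$. After this, different classes are disjoint. So $|\bigcup T_d|$ is
at least the sum of the lengths of the original unions within the classes, minus the
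total deleted length.

Suppose that arc $j$ of $T_d$ is deleted because of $T_{d'}$. Write $|d|=ga$ and $|d'|=gb$
with $a,b$ coprime. The classes differ and $b<a$, so $a>p_0$. Let $N$ be the power of two
with $N<a\le2N$. Then $p_0/2<N<m$ and $g\le m/N$. Since the arcs meet, some integer $i$
satisfies
\[
|b(j+\gamma_d)-a(i+\gamma_{d'})|\le w(a+b)/2\le2Nw .
\]
For fixed $N$, $g$ and signs of $d$ and $d'$, apply Lemma~\ref{lem:near} with $\eta=2Nw$,
choosing any undefined shifts arbitrarily. A crowded pair accounts for $g$ arcs, of total
length at most $w/N$. Summing over the signs, $g$ and $N$, the deleted length is
\[
O\Bigl(mw\sum_N\Bigl[\frac1{\log^2N}+\frac1{\log^2(1/(2Nw))}\Bigr]\Bigr)
=O\Bigl(\frac{mw}{\log p_0}+\frac{mw}{\log(1/(2mw))}\Bigr).
\]
Fix $p_0$ so large, and take $A(\varepsilon)$ so small, that this is at most
$\varepsilon mw/2$.

\emph{One class.} Choose $K$ with $2^K\ge4/\varepsilon$, put $L=\prod_{p\le p_0}p^K$, and
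require also $A(\varepsilon)\le1/(4L)$. Discard all $d=\pm re$ with $e\nmid L$. At most
$m\sum_pp^{-K-1}\le m2^{-K}$ values of $|d|$ are discarded. In (\ref{eq:overlap}) we give
up their terms, and the bent terms for which $2d$ is discarded. These terms total at most
$2m2^{-K}\le\varepsilon m/2$.

Fix a class $r$. Its sets $T_{\pm re}(u)$ depend only on $\beta'=r\beta$, and we regard them
as sets of $\beta'\in\T$. This preserves lengths, and $T_{\pm re}$ is now invariant under
translation by $1/e$. Each fibre of the map $\beta'\mapsto z=L\beta'$ is a copy of $\Z/L\Z$.
Let $U_z$ be the part of the fibre over $z$ covered by the class. The union of the class
has length $\int_\T|U_z|\,dz/L$.

The image of $T_{\pm re}$ under this map is an arc $J_{\pm e}$ of length
$\ell=Lw/e\le1/4$, with centre
\[
\pm(L/e)(f_{s\pm re}-f_s-u).
\]
Put $J_{-e}=\emptyset$ if $re>m'$. If $z\in J_e\cup J_{-e}$, then $U_z$ contains a coset $C_e$
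of order $e$. We take it from $T_{re}$ whenever $z\in J_e$. Let $\cE$ be the set of these $e$.

Now suppose that $(s,re)$ is bent, $m/3<re\le m/2$, $2e\mid L$ and
$z\in J_{2e}\setminus(J_{-e}\setminus J_e)$. If $z\in J_e$, then $C_e\cap C_{2e}=\emptyset$, and
we put $e$ in $\cF$. Otherwise $e\notin\cE$, and we add it to $\cE$, taking $C_e$ inside
$C_{2e}$. In either case, Lemma~\ref{lem:rogers} with $M=m/r$ gives at least $\varphi(e)/2$
additional points of $U_z$.

Put $\mu=|J_{-e}\setminus J_e|/\ell$, and note that $|J_{2e}|=\ell/2$. After integration over
$z$, the number $e$ contributes at least
\[
w\,\frac{\varphi(e)}e\Bigl[1+\mu+\frac\chi2\max\Bigl\{\frac12-\mu,0\Bigr\}\Bigr],
\]
where $\chi=1$ for the bent values just considered and $\chi=0$ otherwise.

If $re>m'$, then $\mu=0$ and the bracket is $1+\chi/4$. Let $re\le m'$, and let $u$ be
uniform. The difference of the centres of $J_e$ and $J_{-e}$ is then uniform on an arc of
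length $2\ell$. So $\mu<\tau$ has probability at most $\tau$, for every $\tau\in[0,1]$. The
bracket increases with $\mu$. Its mean is therefore at least its mean for $\mu$ uniform on
$[0,1]$, which is $3/2+\chi/16$.

Finally, $\varphi(e)/e\ge\varphi(re)/(re)$. Summing over $e$ and $r$ and using
(\ref{eq:omega}) gives (\ref{eq:overlap}). If $m\le1/\varepsilon$, then every $d\le m$ divides
$L$, so nothing is deleted or discarded. \cqfd

\subsubsection{Schedules with few bends}

\begin{Lemma}\label{lem:stable}
Let $n$ be larger than a suitable absolute constant, and let $w\le1/300$. If at most
$10^{-9}n^2$ pairs $(s,d)$ are bent, then some sweep is within $240w$ of $f$ in all but
$n/1000$ slots.
\end{Lemma}

\emph{Proof.} Put $\theta=10^{-3}$, $H=\lfloor(1-2\theta)n\rfloor$ and
$\Delta_h(s)=f_{s+h}-f_s$. Call an ordered pair $(s,t)$ of slots of equal parity
\emph{straight} if $\|f_s+f_t-2f_{(s+t)/2}\|\le2w$. At most $2\cdot10^{-9}n^2$ such pairs are
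not straight.

Fix an odd $h\in[1,H]$. In $[1,n-h]$, join an even $s$ to an odd $t$ if $(s+h,t)$ and
$(s,t+h)$ are both straight. These pairs have the same midpoint, so along an edge
$\|\Delta_h(s)-\Delta_h(t)\|\le4w$. Each side of this bipartite graph has at least
$\theta n/2$ vertices, and at most $2\cdot10^{-9}n^2$ edges are missing. Call a vertex
\emph{typical} if it misses fewer than $\theta n/6$ edges. All but $\theta n/6$ vertices are
typical. Two typical vertices on one side have a common neighbour, and every typical vertex
has a typical neighbour. So any two typical vertices are at most three edges apart.

Hence there is $D(h)\in\T$ with $\|\Delta_h(s)-D(h)\|\le12w$ for all but $\theta n/6$ values
of $s$. For even $h$ put $D(h)=D(h-1)+D(1)$. Then, for every $h\in[1,H]$,
\begin{equation}\label{eq:Dh}
\|\Delta_h(s)-D(h)\|\le24w\quad\mbox{for all but $\theta n/3$ of the }s\in[1,n-h].
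\end{equation}
If $h+h'\le H$, the identity $\Delta_{h+h'}(s)=\Delta_h(s)+\Delta_{h'}(s+h)$ is available for
at least $2\theta n$ values of $s$. So $\|D(h+h')-D(h)-D(h')\|\le\zeta$, where
$\zeta=72w<1/4$.

We now use a finite form of Hyers' argument \cite{Hy}. Lift $D$ to real values, successively,
so that the defect $\partial(h,h')=D(h+h')-D(h)-D(h')$ satisfies $|\partial(h,1)|\le\zeta$.
Each defect is within $\zeta$ of an integer, and
\[
\partial(h,h'+1)=\partial(h,h')+\partial(h+h',1)-\partial(h',1).
\]
By induction on $h'$, all defects satisfy $|\partial(h,h')|\le\zeta$. Put $\beta_0=D(H)/H$,
$E(h)=D(h)-\beta_0h$ and $M=\max|E(h)|$. For $h\le H/2$, comparison with $E(2h)$ gives
$|E(h)|\le(M+\zeta)/2$. For $H/2<h<H$, comparison with $E(H)=0$ gives
$|E(h)|\le|E(H-h)|+\zeta\le(M+3\zeta)/2$. Hence $M\le3\zeta=216w$.

By (\ref{eq:Dh}), the values of $f_t-\beta_0t$ at two slots are within $240w$ of each other,
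except for at most $\theta n^2/3+(2\theta n+1)^2/2\le\theta n^2/2$ unordered pairs of slots.
Some slot belongs to at most $\theta n$ of these pairs. Take the sweep with step $\beta_0$ that
agrees with $f$ there. \cqfd

\subsubsection{Completion of the proof}

Let $\varepsilon>0$ be a sufficiently small absolute constant, with
$20\varepsilon^{1/3}\le10^{-9}$, and put
\[
A_0=\min\{A(\varepsilon),\ \varepsilon^2/5,\ 10^{-4}\}.
\]
Let $nw\le A_0$ and $v(f)\ge v(0)=nw-\kappa_nw^2$. We must show that $f$ is a sweep.

Fix a slot $t$, and add the slots in the order $t,t-1,\dots,1,t+1,\dots,n$. Each slot after
the first is adjacent to an interval of $m$ earlier slots, for $m=1,\dots,n-1$. Apply
(\ref{eq:add}) and Lemma~\ref{lem:overlap} with $m'=0$ at each step. The terms $\Phi(m)$ add
up to $\kappa_n$. Keeping only the bent terms of the slots $s<t$, we obtain
\begin{equation}\label{eq:bent}
\sum_{\substack{(s,d)\ \mathrm{bent}\\ s+2d\le t<s+3d}}\frac{\varphi(d)}d\le16\varepsilon n^2 .
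\end{equation}

\emph{The case $n\le1/\varepsilon$.} Here (\ref{eq:bent}) holds with zero on the right. Taking
$t=s+2$ shows that no pair $(s,1)$ is bent. For $n\le2$ every schedule is a sweep. For
$n\ge3$, the schedule $f$ stays within $\xi=n^2w$ of the sweep through $f_1$ and $f_2$. Since
$n(w+4\xi)\le5n^2A_0\le1$, Theorem~\ref{th:sweep}(b) shows that $f$ is a sweep.

\emph{The case $n>1/\varepsilon$.} Summing (\ref{eq:bent}) over $t$ gives
\[
\sum_{(s,d)\ \mathrm{bent}}\frac{\varphi(d)}d\min\{d,\ n+1-s-2d\}\le16\varepsilon n^3 .
\]
Put $\tau=\varepsilon^{1/3}$. The minimum is at most $\tau n$ for at most $2\tau n^2$ pairs.
Since
\[
\sum_{d\le n}\frac d{\varphi(d)}\le n\prod_p\Bigl(1+\frac1{p(p-1)}\Bigr)<2n,
\]
at most $2\tau n^2$ pairs have $\varphi(d)/d<\tau$. There are at most
$16\varepsilon n^2/\tau^2=16\tau n^2$ other bent pairs. So Lemma~\ref{lem:stable} applies. After
subtracting a sweep, we may assume that $\|f_t\|\le240w$ outside a set $E_0$ of at most
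$n/1000$ slots.

Let $E=\{t:\|f_t\|>1000w\}\subseteq E_0$, and let $G$ be the set of all other slots. For
$s\in E$ put
\[
m=\max\{s-1,n-s\},\qquad m'=\min\{s-1,n-s\},\qquad \Omega_s=w^2(\Phi(m)+\Phi(m')/2).
\]
We claim that $\omega_s(G)>\Omega_s$. Reversing time if necessary, assume that $m=n-s$. If
$s+d$ and $s+2d$ lie outside $E_0$, then $\|f_s-2f_{s+d}+f_{s+2d}\|>280w$, so $(s,d)$ is bent.
This excludes at most $n/500$ values of $d$. As $m\ge(n-1)/2$ and $n$ is large,
\[
\sum_{m/3<d\le m/2}\frac{\varphi(d)}d=(1+o(1))\frac m{\pi^2}\ge\frac n{21}.
\]
Apply Lemma~\ref{lem:overlap} to the set of all slots other than $s$. Then remove the slots of
$E$, each of which lowers the overlap by at most $w^2$. This gives
\[
\omega_s(G)\ge\Omega_s+nw^2\Bigl[\frac1{16}\Bigl(\frac1{21}-\frac1{500}\Bigr)
-\varepsilon-\frac1{1000}\Bigr]>\Omega_s,
\]
which proves the claim.

Lemma~\ref{lem:local}(a) with $\xi=1000w$ gives $v_G(f)\le v_G(0)$. Consequently,
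\[
v(f)\le v_G(f)+\sum_{s\in E}(w-\omega_s(G))\le v_G(0)+\sum_{s\in E}(w-\Omega_s)\le v(0).
\]
The last step uses Lemma~\ref{lem:local}(b): for the zero schedule, the part of $S_s$ that lies
in no other strip has area at least $w-\Omega_s$. If $E\ne\emptyset$, the middle inequality is
strict, which contradicts $v(f)\ge v(0)$. So $E=\emptyset$, and Theorem~\ref{th:sweep}(b) with
$\xi=1000w$ shows that $f$ is a sweep. \cqfd

\subsection{Proof of Theorem~\ref{th:types}}

The random sweep does not depend on $y$ or $n$, and its distribution is invariant under shifts
of time. By Theorems~\ref{th:sweep} and~\ref{th:main}, it detects each type with probability
$P_n(x+y)$, whatever $(\alpha,\beta)$ that type uses. If each type chooses $(\alpha,\beta)$
uniformly, then no algorithm does better against any type. \cqfd

\subsection{Proof of Theorem~\ref{th:long}}

(a) There is $c_0>0$ such that $\kappa_k\ge c_0k^2$ for all $k\ge2$. Take
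$k=\lfloor A_0/w\rfloor\ge2$, so that $kw\ge A_0/2$. If $nw\ge A_0$, the slots contain at least
$n/(2k)$ disjoint blocks of $k$ consecutive slots. Apply Theorem~\ref{th:main} to each block, and
the bound $w$ to each remaining slot. This gives
\[
P_n(w)\le nw-\frac n{2k}\,c_0k^2w^2\le(1-c_1)nw,\qquad c_1=c_0A_0/4 .
\]
Sure detection requires $nw\ge1$, and hence $(1-c_1)nw\ge1$. The mean detection time is at least
$\sum_{n\ge0}(1-P_n(w))$, where $P_0=0$. This sum is at least
\[
\sum_{0\le n\le1/w}(1-nw)+\sum_{1/(2w)\le n\le1/w}c_1nw\ge\frac1{2w}+\frac{c_1}{8w}.
\]
So $c=c_1/4$ satisfies all three claims.

(b) It suffices to consider $f=0$ with $nw\ge1$. Let $\beta$ be within $w/n$ of a reduced
fraction with denominator $d\le1/(4w)$. Then every $\beta t$ is within $w$ of a multiple of $1/d$,
so the detected values of $\alpha$ have measure at most $3wd\le3/4$. These arcs of $\beta$ are
disjoint, and their number $\sum_{d\le1/(4w)}\varphi(d)$ is of order $w^{-2}$. Hence
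$1-v(0)\ge c_2/(nw)$ for an absolute constant $c_2>0$. Independent uniform scans give
$1-P_n(w)\le e^{-nw}$, which is smaller when $nw$ is large. \cqfd

\end{document}
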